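# Logarithmic worst-case rate of a proximal multiplier algorithm with general proximal distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sarmiento, Papa Quiroz and Oliveira proved that the Proximal Multiplier Algorithm with Proximal Distances (PMAPD) converges linearly under Rockafellar's Lipschitz condition, provided the distances behave like the squared Euclidean one. We study what this condition gives for the whole class of distances in their global convergence theorem. The primal errors are always square summable. If the problem is locally smooth plus polyhedral, the multipliers satisfy $\sum_k\|y^k-y^*\|^2/k<\infty$. Both statements are sharp on one fixed convex quadratic program, with exact steps of constant length: every nonincreasing sequence with the corresponding summability property is a lower bound for the errors, for a suitable nonseparable Bregman kernel and starting point. In particular, for any $\delta>0$ the multiplier error can exceed $(\log(k+1))^{-1/2-\delta}$ at every iteration.

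**Keywords:** Proximal multiplier method; proximal distances; Bregman distances; lower bounds; rate of convergence.

**AMS Subject Classification:** 90C25, 65K05, 47H05.

## 1. Introduction

We are concerned with the separable problem

$$(CP)\qquad \min\{f(x)+g(z): Ax+Bz=b,\ x\in\bar{\mathbf C},\ z\in\bar{\mathbf K}\}.$$

Here $f,g$ are closed proper convex functions, $\mathbf C\subset\mathbb R^n$ and $\mathbf K\subset\mathbb R^p$ are nonempty open convex sets, and $b\in\mathbb R^m$. Its primal-dual solutions $w^*=(x^*,z^*,y^*)$ are the saddle points of

$$L(x,z,y)=(f+\delta_{\bar{\mathbf C}})(x)+(g+\delta_{\bar{\mathbf K}})(z)+\langle y,Ax+Bz-b\rangle ,$$

that is, the zeros of the maximal monotone operator $S=\partial_{x,z}L\times\partial_y(-L)$.

The method of Chen and Teboulle [5] decomposes (CP) by placing two independent proximal steps between a prediction and a correction of the multiplier. Sarmiento, Papa Quiroz and Oliveira [13] replaced the quadratic terms in those steps by regularized proximal distances in the sense of Auslender and Teboulle [1]. They proved that the resulting algorithm, (PMAPD), converges globally for a class of distances that we call *admissible*.

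In [14] they obtained a linear rate when $S^{-1}$ is Lipschitz continuous at the origin, which is the condition of Rockafellar [12]. That result restricts the distances in two ways. Their gradients must be locally Lipschitz, and their induced distances must be quadratic or bounded by a quadratic. We ask what rate survives when both restrictions are removed.

Some loss is to be expected at boundary solutions. Azizian, Iutzeler, Malick and Mertikopoulos [2] found sharp power rates for Bregman methods, such as $1/k$ for the entropy. They assume a local strong monotonicity condition that $S$ never satisfies in the variable $y$. Laude [7] derives rates for Bregman multiplier methods from metric subregularity where the Bregman and Euclidean distances are locally equivalent, and uses ergodic estimates to remove the interiority assumption. Bolte and Pauwels [4] built a Legendre kernel for which mirror descent fails to converge, but such a kernel lies outside the class where convergence is guaranteed. We know of no earlier rate for the multipliers that holds for all admissible distances. We also know of no example that is slower than every power of $k$ under Rockafellar's condition.

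Our results are the following. All of them assume that $S^{-1}$ is Lipschitz continuous at the origin.

- For all admissible distances, and with the step sizes and summable errors allowed in [13], $\sum_k\|(x^k,z^k)-(x^*,z^*)\|^2<\infty$. If the problem is locally smooth plus polyhedral, then also
$$\sum_{k\ge1}\frac{\|y^k-y^*\|^2}{k}<\infty .$$
For other convex problems we obtain a weaker logarithmic estimate, provided the induced distances are locally bounded (Theorem 4.3).

- Both summability statements are optimal on a single convex quadratic program. Given a nonincreasing sequence with $\sum\varepsilon_k^2/k<\infty$, there are an admissible Bregman distance and a starting point such that the exact algorithm has $\|y^k-y^*\|\ge\varepsilon_k$ for every $k\geq 1$. Along a subsequence, the convergence can be arbitrarily slow (Theorem 5.4 and Corollary 5.5).

Section 2 collects definitions, and Section 3 recalls the algorithm. The upper bounds are proved in Section 4 and the example is built in Section 5. Section 6 discusses the scope of the results.

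## 2. Some results in convex analysis and proximal distances

Norms are Euclidean, $\delta_X$ is the indicator function of $X$, and $\partial_\epsilon$ is the $\epsilon$-subdifferential. We use three classical facts.

- A maximal monotone operator on $\mathbb R^N$ that is locally bounded at a point of its domain has that point in the interior of its domain [10].
- If a closed convex function is differentiable on the interior of its domain, and the norm of its gradient tends to infinity at every boundary point, then it has no subgradients at boundary points [11, Theorem 26.1].
- Hardy's inequality: $\sum_{k\ge1}\big(k^{-1}\sum_{j=0}^{k-1}\alpha_j\big)^2\le4\sum_{j\ge0}\alpha_j^2$.

### 2.1. Proximal distances

The following definitions are those of [1], in the form used in [14].

**Definition 1.** A function $d:\mathbb R^n\times\mathbb R^n\to[0,+\infty]$ is a *proximal distance* on $\mathbf C$ if the following hold for each $x'\in\mathbf C$. The function $d(\cdot,x')$ is closed, convex, coercive, continuously differentiable on $\mathbf C$, and zero at $x'$. Its domain is contained in $\bar{\mathbf C}$, and the domain of its subdifferential is $\mathbf C$.

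**Definition 2.** Let $d$ be a proximal distance. Let $H\ge0$ be finite on $\mathbf C\times\mathbf C$ and zero on its diagonal. We write $(d,H)\in\mathcal F(\mathbf C)$ if, for some $\gamma\in(0,1]$,

$$\langle c-x,\nabla_1d(x,x')\rangle\le H(c,x')-H(c,x)-\gamma H(x,x')\qquad\forall c,x,x'\in\mathbf C.\tag{1}$$

The pair is *admissible* if, moreover, the following hold for every $c\in\bar{\mathbf C}$.

- (a) $H(c,\cdot)$ is finite with bounded level sets on $\mathbf C$, and (1) holds for this $c$.
- (b) A bounded sequence $\{x^k\}\subset\mathbf C$ converges to $c$ if and only if $H(c,x^k)\to0$.
- (c) If $\{x^k\}\subset\mathbf C$ converges to $\bar x$, then $H(c,x^k)\to H(c,\bar x)$ in $[0,+\infty]$.

In the notation of [14], the admissible pairs are the members of $\mathcal F_+(\bar{\mathbf C})$ that satisfy (Iviii). For a Bregman distance

$$D_h(x,x')=h(x)-h(x')-\langle\nabla h(x'),x-x'\rangle,$$

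relation (1) is an equality with $d=H=D_h$ and $\gamma=1$. As for the Kullback–Leibler distance, the values of $H$ at boundary points $\bar x$ are defined by the limits in (c), when these exist.

## 3. The algorithm

Fix pairs $(d_0,H_0)\in\mathcal F(\mathbf C)$ and $(d_0',H_0')\in\mathcal F(\mathbf K)$, with constants $\gamma,\gamma'$, and fix $\mu,\mu'>0$. Let $d,H$ be obtained by adding $\frac\mu2\|x-x'\|^2$ to $d_0,H_0$. Define $d',H'$ in the same way with $\mu'$. These pairs satisfy (1) with the same $\gamma,\gamma'$.

**The (PMAPD) algorithm**

**Step 0.** Take $w^0=(x^0,z^0,y^0)\in\mathbf C\times\mathbf K\times\mathbb R^m$, steps $\lambda_k>0$ and tolerances $a_k,b_k\ge0$.

**Step 1.** Put $p^{k+1}=y^k+\lambda_k(Ax^k+Bz^k-b)$.

**Step 2.** Find $(x^{k+1},z^{k+1})\in\mathbf C\times\mathbf K$ with

$$0\in\partial_{a_k}f(x^{k+1})+A^Tp^{k+1}+\lambda_k^{-1}\nabla_1d(x^{k+1},x^k),$$
$$0\in\partial_{b_k}g(z^{k+1})+B^Tp^{k+1}+\lambda_k^{-1}\nabla_1d'(z^{k+1},z^k).$$

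**Step 3.** Put $y^{k+1}=y^k+\lambda_k(Ax^{k+1}+Bz^{k+1}-b)$ and return to Step 1.

The algorithm is *exact* if $a_k=b_k=0$. In that case strong convexity makes the iterates unique.

**THEOREM 3.1** ([13]; see [14, Theorem 3.2]). *Assume the following.*

- *Both pairs of distances are admissible, and $L$ has a saddle point.*
- *$Ax+Bz=b$ for some $x\in\mathbf C\cap\operatorname{ri}\operatorname{dom}f$ and $z\in\mathbf K\cap\operatorname{ri}\operatorname{dom}g$.*
- *$\sum(a_k+b_k)<\infty$, and for some $\eta>0$,*
$$\eta<\lambda_k<\bar c-\eta,\qquad\bar c=\min\Big\{\frac{\sqrt{\gamma\mu}}{2\|A\|},\frac{\sqrt{\gamma'\mu'}}{2\|B\|}\Big\}.\tag{2}$$

*Then $\{w^k\}$ converges to a saddle point of $L$.*

## 4. Convergence rate for admissible distances

**Assumptions.** In this section the hypotheses of Theorem 3.1 hold, together with the first assumption of [14].

- $(\mathcal T_1)$ $S$ has a unique zero $w^*$, and there are $a\ge0$ and $\tau>0$ such that $\|w-w^*\|\le a\|q\|$ whenever $q\in S(w)$ and $\|q\|\le\tau$.

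For the multipliers we add one of the following conditions.

- $(\mathcal P)$ Near $x^*$ and $z^*$ respectively, each of $f+\delta_{\bar{\mathbf C}}$ and $g+\delta_{\bar{\mathbf K}}$ is the sum of an extended-valued polyhedral convex function and a function with Lipschitz gradient.
- $(\mathcal B)$ The functions $H_0(\cdot,x^0)$ and $H_0'(\cdot,z^0)$ are bounded on neighbourhoods of $x^*$ in $\bar{\mathbf C}$ and of $z^*$ in $\bar{\mathbf K}$.

**Remark 1.** Condition $(\mathcal P)$ concerns only the problem. It covers linear programs, convex quadratic programs and $\ell_1$-regularized smooth problems over polyhedra. Condition $(\mathcal B)$ restricts the distances instead. It holds for all Bregman kernels that are finite and continuous on the closed sets.

**Remark 2.** Translating the variables and adding affine functions to $f$ and $g$ only translates the iterates. We may therefore assume that $w^*=0$, $b=0$ and $L(w^*)=0$. Write

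$$u=(x,z),\qquad M=[A\ \ B],\qquad r^k=Mu^k,\qquad F(u)=L(x,z,0).$$

Then $F\ge0=F(0)$ and $S(u,y)=(\partial F(u)+M^Ty)\times\{-Mu\}$.

We need two lemmas, one about the problem and one about the iterates.

**LEMMA 4.1.**

*(i) If $2F(u)+\|Mu\|^2\le\tau^2$, then $\|u\|^2\le(1+a)^2(2F(u)+\|Mu\|^2)$.*

*(ii) For every small $q\in\mathbb R^m$ there is a point $c(q)$ with $Mc(q)=q$, $\|c(q)\|\le a\|q\|$ and $F(c(q))\le a\|q\|^2$.*

*(iii) Under $(\mathcal P)$, for every $q\in\mathbb R^m$ there is $\zeta$ with $M\zeta=q$ and $F(t\zeta)=O(t^2)$ as $t\downarrow0$.*

*Proof.* (i) Let $\tilde u$ minimize $F+\frac12\|M\cdot\|^2+\frac12\|\cdot-u\|^2$, and put $\tilde y=M\tilde u$. Then $q=(u-\tilde u,-\tilde y)\in S(\tilde u,\tilde y)$. The subgradient inequality at $\tilde u$ gives

$$\|q\|^2\le F(u)+\langle\tilde y,Mu\rangle\le F(u)+\tfrac12\|q\|^2+\tfrac12\|Mu\|^2 .$$

Hence $\|q\|^2\le 2F(u)+\|Mu\|^2$, and $(\mathcal T_1)$ yields $\|u\|\le(1+a)\|q\|$.

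(ii) The operator $S^{-1}$ is locally bounded at $0$, so its domain is a neighbourhood of $0$. Take $(c,y)\in S^{-1}(0,-q)$. Then $Mc=q$ and $\|(c,y)\|\le a\|q\|$. Since $-M^Ty\in\partial F(c)$, we have $F(c)\le-\langle y,q\rangle\le a\|q\|^2$.

(iii) Near $0$ we have $F(u)=F_1(u)+O(\|u\|^2)$, with $F_1$ closed and positively homogeneous. The vectors $c(tq)/t$ are bounded and satisfy $F_1(c(tq)/t)\le O(t)$. Any cluster point $\zeta$ as $t\downarrow0$ has $M\zeta=q$ and $F_1(\zeta)\le0$. □

**LEMMA 4.2.** *The sequence $\{y^k\}$ is bounded and $\sum\|r^k\|^2<\infty$. Moreover, there are vectors $s^k$ and a summable sequence $\theta_k\ge F(u^{k+1})$ such that, for all $c=(c_1,c_2)\in\bar{\mathbf C}\times\bar{\mathbf K}$,*

$$\langle s^k,c\rangle\le F(c)+\theta_k,\tag{3}$$

$$-\langle U_k,Mc\rangle\le H(c_1,x^0)+H'(c_2,z^0)+O(1)+\sum_{j<k}\lambda_j\langle s^j,c\rangle .\tag{4}$$

*Here $U_k=\sum_{j<k}\lambda_jp^{j+1}$, and the term $O(1)$ depends on neither $c$ nor $k$.*

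*Proof.* By Step 2, the vector

$$s^k=-M^Tp^{k+1}-\lambda_k^{-1}\big(\nabla_1d(x^{k+1},x^k),\nabla_1d'(z^{k+1},z^k)\big)$$

belongs to $\partial_{a_k+b_k}F(u^{k+1})$. Put $\theta_k=\langle s^k,u^{k+1}\rangle+a_k+b_k$. Then

$$F(c)\ge F(u^{k+1})+\langle s^k,c\rangle-\theta_k .$$

This gives (3), and with $c=0$ it gives $\theta_k\ge F(u^{k+1})\geq 0$.

By (2),

$$\gamma H(x^{k+1},x^k)+\gamma'H'(z^{k+1},z^k)\ge\lambda_k^2\|r^{k+1}-r^k\|^2 .$$

Since $p^{k+1}=y^{k+1}-\lambda_k(r^{k+1}-r^k)$ and $y^{k+1}-y^k=\lambda_kr^{k+1}$, Young's inequality gives

$$\lambda_k\langle p^{k+1},r^{k+1}\rangle\ge\tfrac12\|y^{k+1}\|^2-\tfrac12\|y^k\|^2+\tfrac14\lambda_k^2\|r^{k+1}\|^2-\lambda_k^2\|r^{k+1}-r^k\|^2 .$$

Let $V_k(c)=H(c_1,x^k)+H'(c_2,z^k)+\frac12\|y^k\|^2$. Adding (1) for the two blocks and using the last two inequalities, we obtain

$$\lambda_k\theta_k+\tfrac14\lambda_k^2\|r^{k+1}\|^2-\lambda_k\langle s^k+M^Tp^{k+1},c\rangle\le V_k(c)-V_{k+1}(c)+\lambda_k(a_k+b_k).$$

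Summation with $c=0$ proves the boundedness and summability claims. Summation with a general $c$ proves (4). □

**THEOREM 4.3.** *Assume the hypotheses of Theorem 3.1 and $(\mathcal T_1)$.*

*(i) $\sum_k\|(x^k,z^k)-(x^*,z^*)\|^2<\infty$.*

*(ii) Under $(\mathcal P)$,*
$$\sum_{k\ge1}\frac{\|y^k-y^*\|^2}{k}<\infty\qquad\text{and}\qquad\min_{k\le N}\|w^k-w^*\|=o\big((\log N)^{-1/2}\big).$$

*(iii) Under $(\mathcal B)$,*
$$\sum_{k=1}^N\frac{\|y^k-y^*\|^2}{k}=o\big(\sqrt{\log N}\big)\qquad\text{and}\qquad\min_{k\le N}\|w^k-w^*\|=o\big((\log N)^{-1/4}\big).$$

*Proof.* Part (i) follows from Lemmas 4.1(i) and 4.2.

We next estimate $U_k$. Under $(\mathcal P)$, Lemma 4.1(iii) provides $2m$ vectors $\zeta$ with $F(t\zeta)=O(t^2)$ on $[0,1]$, whose images $M\zeta$ are positive multiples of the signed coordinate vectors. By (3), $\langle s^j,\zeta\rangle\le O(t)+\theta_j/t$ for all $t\in(0,1]$. Since $\{\theta_j\}$ is bounded, $\langle s^j,\zeta\rangle\le O(\sqrt{\theta_j})$. Now (4) and Hardy's inequality give

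$$\|U_k\|=O\Big(1+\sum_{j<k}\sqrt{\theta_j}\Big)=O(\sqrt k),\qquad\sum_{k\ge1}\frac{\|U_k\|^2}{k^2}<\infty .\tag{5}$$

Under $(\mathcal B)$, take $k$ large with $U_k\ne0$, and use (3) and (4) with $c=c(-k^{-1/2}U_k/\|U_k\|)$. Then $F(c)\le a/k$, so the right side of (4) is bounded above. Again $\|U_k\|=O(\sqrt k)$.

In both cases $Z_k=\langle U_k,y^k\rangle=O(\sqrt k)$. Summation by parts shows that $\sum_{k=1}^N(Z_{k+1}-Z_k)/k$ is bounded. On the other hand,

$$Z_{k+1}-Z_k=\lambda_k\langle y^k+\lambda_kr^k,y^k\rangle+\lambda_k\langle U_{k+1},r^{k+1}\rangle\ge\frac\eta2\|y^k\|^2-O\big(\|r^k\|^2+\|U_{k+1}\|\|r^{k+1}\|\big).$$

Therefore

$$\sum_{k=1}^N\frac{\|y^k\|^2}k=O\Big(1+\sum_{k=1}^{N+1}\frac{\|U_k\|}k\|r^k\|\Big).$$

Under $(\mathcal P)$, the right side is bounded, by (5) and the Cauchy–Schwarz inequality. Under $(\mathcal B)$, it is $O(1+\sum_{k\le N+1}\|r^k\|/\sqrt k)$. This is $o(\sqrt{\log N})$, by the same inequality applied to the tails of $\sum\|r^k\|^2$.

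The estimates for the minimum follow from these bounds and (i), by averaging $\|w^k\|^2$ with weights $1/k$ over $\sqrt N\le k\le N$. □

## 5. Lower bounds for the (PMAPD) algorithm

### 5.1. The problem

Let $\mathbf e=(1,1,1,1,1)/\sqrt5$, and let $A$ be a $4\times5$ matrix whose rows are an orthonormal basis of $\mathbf e^\perp$. For $\kappa>0$, consider

$$(QP)\qquad\min\Big\{\frac\kappa2\langle\mathbf e,x\rangle^2:\ Ax=0,\ x\in\mathbb R^5_+\Big\}.$$

This is (CP) with $f=\frac\kappa2\langle\mathbf e,\cdot\rangle^2$, $g=\delta_{\{0\}}$, $\mathbf C=\mathbb R^5_{++}$, $\mathbf K=\mathbb R^4$, $B=-I$ and $b=0$. We run the exact algorithm with

$$\lambda_k=1,\qquad\mu=\mu'=9,\qquad d_0'(z,z')=H_0'(z,z')=\tfrac12\|z-z'\|^2,\qquad d_0=H_0=D_{h_0},\tag{6}$$

where the kernel $h_0$ is to be constructed. Since $\bar c=3/2$, condition (2) holds with $\eta=1/4$.

We use the orthonormal coordinates

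$$\xi=\langle\mathbf e,x\rangle,\qquad v=(v_1,v_2)=Ax\in\mathbb R^4=\mathbb C^2,\qquad x=\xi\mathbf e+A^Tv .$$

On $\mathbb R^5_+$ we have $\|x\|\le\sqrt5\,\xi$, hence $\|v\|\le2\xi$. Conversely, if $\xi>0$ and $\|v\|\le\xi/10$, then every coordinate of $x$ exceeds $\xi/3$.

**LEMMA 5.1.** *Problem (QP) satisfies $(\mathcal T_1)$ with $w^*=0$, condition $(\mathcal P)$, and the constraint qualification of Theorem 3.1.*

*Proof.* Condition $(\mathcal P)$ is clear, and $(\mathbf e,0)$ verifies the constraint qualification. Also $0\in S(0)$.

Let $q=(q_1,q_2,q_3)\in S(x,z,y)$. Then $z=0$, $v=-q_3$ and $q_1=\kappa\xi\mathbf e+A^Ty-\zeta$, where $\zeta\ge0$ and $\langle\zeta,x\rangle=0$. If $\zeta=0$, then $\kappa\xi\le\|q_1\|$. Otherwise some coordinate of $x$ vanishes, so $\xi\le\sqrt5\|q_3\|$. Finally,

$$\|\zeta\|\le\sqrt5\langle\mathbf e,\zeta\rangle=\sqrt5(\kappa\xi-\langle\mathbf e,q_1\rangle),\qquad y=A(q_1+\zeta).$$

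Thus $\|(x,z,y)\|$ is at most a constant times $\|q\|$. □

Call a function $\epsilon(t)=\exp\sigma(\log t)$, $t>0$, a *profile* if $\sigma\in C^\infty(\mathbb R)$, $|\sigma'|\le1/4$ and $|\sigma''|\le1$. We shall make $\|y^k\|$ follow any given profile.

The idea is as follows. The partial sums of the multipliers behave like two oscillators, whose frequencies are set by the curvature of the kernel. We take frequencies of order $k^{-1/2}$. An oscillator that is slowed down gradually loses energy in proportion to its frequency, because its action (energy divided by frequency) is nearly conserved. This alone would force a power rate.

We therefore put the two oscillators in $2:1$ resonance. There one unit of action of the fast one can be exchanged for two units of the slow one, which is the Manley–Rowe relation [9]. We then interchange the frequencies and repeat, so that the total action grows geometrically.

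Repeated violation of an adiabatic invariant is also the principle behind exponential Fermi acceleration [6]. Building a kernel around a chosen orbit is in the spirit of [4]. The proofs below use no result from those papers.

### 5.2. The orbit

Fix a profile $\epsilon$. All sequences begin near a large index $k_\circ$, and $\Delta$ denotes the forward difference. The constants in $O(\cdot)$ and $\asymp$ are absolute. In particular they depend on neither $\epsilon$ nor $\kappa$, and they do not depend on $k_\circ$ until we fix it after Lemma 5.3.

Let $\Sigma^\alpha$ be the class of sequences with $\Delta^lc_k=O(k^{\alpha-l})$ for each $l\ge0$. We use the following elementary rules.

- Shifts preserve $\Sigma^\alpha$, differences lower $\alpha$ by one, and orders add under multiplication.
- A bounded sequence whose differences lie in $\Sigma^{-1}$ belongs to $\Sigma^0$.
- A fixed smooth function of sequences in $\Sigma^0$, with values in a compact convex subset of its domain, is in $\Sigma^0$. Hence Taylor expansions hold with remainders in the corresponding classes.

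Fix a smooth nondecreasing function $\vartheta$ that equals $0$ on $(-\infty,1/8]$ and $1$ on $[3/8,\infty)$. Fix also a smooth $2$-periodic function $\Omega:\mathbb R\to[1,2]$ that equals $2$ on $[0,1/2]$ and $1$ on $[1,3/2]$. Put

$$\ell_k=100\log k,\qquad\Omega_{1,k}=\Omega(\ell_k),\qquad\Omega_{2,k}=3-\Omega_{1,k},\qquad\omega_{j,k}=\frac{\Omega_{j,k}}{\sqrt k}\in\Sigma^{-1/2}.$$

For an integer $\nu$, the *window* $W_\nu$ is the set $\{k:\nu\le\ell_k\le\nu+1/2\}$, and $k_\nu$ is its first element. In each window one index $j=\mathrm f$ is *fast*, with $\Omega_{\mathrm f}=2$. The other index $j=\mathrm s$ is *slow*, with $\Omega_{\mathrm s}=1$. The roles alternate from one window to the next. We take $k_\circ=k_{\nu_0}$ with $\nu_0$ large.

**LEMMA 5.2.** *If $\nu_0$ exceeds an absolute constant, there are positive sequences $R_{j,k}$, for $j=1,2$ and $k\ge k_\circ-2$, with the following properties.*

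*(i) $\Delta\log R_{j,k}\in\Sigma^{-1}$.*

*(ii) The numbers*
$$T_{j,k}=R_{j,k}\big[2R_{j,k-1}\sin\omega_{j,k}-R_{j,k-2}\sin(\omega_{j,k}+\omega_{j,k-1})\big]$$
*satisfy $\Omega_{1,k}T_{1,k}+\Omega_{2,k}T_{2,k}=0$. Both vanish unless $\ell_k-\nu\in[1/8,2/5]$ for some integer $\nu$.*

*(iii) $R_{j,k}\asymp\epsilon(k)\sqrt k$.*

*Proof.* **Uncoupled amplitudes.** Define positive sequences $Q_j,G_j$ by $Q_{j,k_\circ}=1$ and

$$2Q_{j,k-1}\sin\omega_{j,k}=Q_{j,k-2}\sin(\omega_{j,k}+\omega_{j,k-1}),\qquad G_{j,k}=2Q_{j,k}Q_{j,k-1}\sin\omega_{j,k}.$$

Omit $j$ for a moment, and put $\alpha_k=\log(\sin\omega_k/\sin\omega_{k-1})\in\Sigma^{-1}$. Then

$$\log\frac{Q_{k-1}}{Q_{k-2}}=\log\frac{\cos\omega_{k-1}+e^{-\alpha_k}\cos\omega_k}2\in-\frac{\omega_k^2+\alpha_k}2+\Sigma^{-2}.$$

Since $G_k/G_{k-1}=e^{\alpha_k}Q_k/Q_{k-2}$, it follows that

$$\log(G_{j,k}/G_{j,k-1})\in-\omega_{j,k}^2+\Sigma^{-2}.\tag{7}$$

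For $\nu_0$ large, the left side of (7) has modulus at most $5/k$, and

$$\sum_{k_\nu<k\le k_{\nu+1}}\frac5k\le0.06 .\tag{8}$$

**Exchange of action.** We look for $R_{j,k}=Q_{j,k}\rho_{j,k}$ with $\rho_{2,k}=\beta_k\rho_{1,k}$. Then

$$T_{j,k}=G_{j,k}\rho_{j,k}(\rho_{j,k-1}-\rho_{j,k-2}).\tag{9}$$

For a given positive sequence $\beta_k$, the identity in (ii) is equivalent to

$$\frac{\rho_{1,k-1}}{\rho_{1,k-2}}=\frac{\Omega_{1,k}G_{1,k}+\Omega_{2,k}G_{2,k}\beta_k\beta_{k-2}}{\Omega_{1,k}G_{1,k}+\Omega_{2,k}G_{2,k}\beta_k\beta_{k-1}}.\tag{10}$$

We take (10) as the definition of $\rho_1$. Introduce the actions, their weighted sum, and a target:

$$I_{j,k}=G_{j,k}\rho_{j,k}^2,\qquad J_k=\Omega_{1,k}I_{1,k}+\Omega_{2,k}I_{2,k},\qquad E(t)=\epsilon(t)^2\sqrt t .$$

Take $\rho_1,\rho_2$ constant for $k\le k_\circ$, with values such that $I_{1,k_\circ}=I_{2,k_\circ}=E(k_\circ)/3$. For $\nu\ge\nu_0$ and $k_\nu\le k\le k_{\nu+1}$, put

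$$\log\beta_k=\log\beta_{k_\nu}+\zeta_\nu\,\vartheta(\ell_k-\nu).$$

Because $I_2/I_1=\beta^2G_2/G_1$, there is a unique $\zeta_\nu$ such that, at the last index of $W_\nu$,

$$\frac{I_{\mathrm s}}{I_{\mathrm f}}=q_\nu:=\begin{cases}4&\text{if }J_{k_\nu}\le E(k_\nu),\\[2pt]1/4&\text{otherwise.}\end{cases}$$

This rule is not circular: $\beta$ is constant near $k_\nu$, so $J_{k_\nu}$ does not depend on $\zeta_\nu$. If $\beta_{k-1}=\beta_{k-2}$, then (9) and (10) give $T_{1,k}=T_{2,k}=0$. This proves (ii).

The ratio $I_2/I_1$ equals $1$ initially and $4^{\pm1}$ at the end of each window. By (7) and (8), the numbers $\zeta_\nu$ are bounded and $I_1\asymp I_2$ at all times. Hence $\Delta\log\beta\in\Sigma^{-1}$ and $I_2/I_1\in\Sigma^0$. The right side of (10) equals

$$1-\frac{\Omega_{2,k}I_{2,k}/I_{1,k}}{\Omega_{1,k}+\Omega_{2,k}(I_{2,k}/I_{1,k})\beta_{k-1}/\beta_k}\cdot\frac{\beta_{k-1}-\beta_{k-2}}{\beta_k},$$

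which lies in $1+\Sigma^{-1}$. Thus $\Delta\log\rho_j\in\Sigma^{-1}$, and (i) follows.

**Tracking the target.** From (7), (9) and $\Delta\log\rho_j\in\Sigma^{-1}$ we obtain

$$I_{j,k}-I_{j,k-1}=2T_{j,k}-\omega_{j,k}^2I_{j,k}+O(k^{-2}I_{j,k}).$$

Inside a window the weights $\Omega_j$ are constant, so (ii) gives $|\log(J_k/J_{k-1})|\le5/k$. Between windows the $\rho_j$ are constant, so $|\log(I_{j,k}/I_{j,k-1})|\le5/k$ for each $j$.

At the end of $W_\nu$ we have $J=(2+q_\nu)I_{\mathrm f}$. With the weights of the next window, the same two actions have weighted sum $(1+2q_\nu)I_{\mathrm f}$. By (8),

$$\Big|\log\frac{J_{k_{\nu+1}}}{J_{k_\nu}}-\log\frac{1+2q_\nu}{2+q_\nu}\Big|\le0.06 .$$

The second fraction equals $3/2$ for $q_\nu=4$ and $2/3$ for $q_\nu=1/4$. Also $|\log(E(k_{\nu+1})/E(k_\nu))|\le0.02$.

Let $X_\nu=\log(J_{k_\nu}/E(k_\nu))$. We have shown that $X_{\nu+1}-X_\nu$ lies in $(0,1/2)$ when $X_\nu\le0$, and in $(-1/2,0)$ otherwise. Since $X_{\nu_0}=0$, it follows that $|X_\nu|\le1/2$ for all $\nu$. Therefore $I_{j,k}\asymp E(k)$ for all $k$. As $I_{j,k}\asymp R_{j,k}^2/\sqrt k$, this is (iii). □

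Define vectors of $\mathbb C^2$ by

$$Y_j^k=R_{j,k}\exp\Big(i\sum_{l=k_\circ-2}^k\omega_{j,l}\Big),\qquad y^k=Y^k-Y^{k-1},\qquad v^k=y^k-y^{k-1}.$$

Direct expansion gives $\operatorname{Im}\big(\overline{Y^k_j}\,v_j^k\big)=T_{j,k}$. By Lemma 5.2(i), the ratio $\varrho_k=Y_j^{k-1}/Y_j^k$ lies in $1-i\omega_{j,k}+\Sigma^{-1}$. Hence

$$\frac{y_j^k}{Y_j^k}=1-\varrho_k\in i\omega_{j,k}+\Sigma^{-1},\qquad\frac{v_j^k}{Y_j^k}=(1-\varrho_k)^2-\varrho_k(\varrho_k-\varrho_{k-1})\in-\omega_{j,k}^2+\Sigma^{-3/2}.\tag{11}$$

In particular, for $k_\circ$ large,

$$\|y^k\|\asymp\epsilon(k),\qquad|v_j^k|\asymp\epsilon(k)/\sqrt k.\tag{12}$$

Put $\xi(t)=\Lambda\epsilon(t)/\sqrt t$ and $\xi_k=\xi(k)$, where the absolute constant $\Lambda$ is so large that $\|v^k\|\le\xi_k/10$. The primal orbit is

$$x^k=\xi_k\mathbf e+A^Tv^k\in\mathbf C .$$

### 5.3. The kernel

The derivative of $\log\xi(t)$ with respect to $\log t$ lies in $[-3/4,-1/4]$, and the second derivative is bounded. Thus $\xi_k-\xi_{k+1}\asymp\xi_k/k$, and $\xi(\cdot)$ has a smooth inverse $t(\xi)$ on $(0,\infty)$. We truncate this inverse from below by setting

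$$\hat t(\xi)=k_\circ+(t(\xi)-k_\circ)\,\vartheta\big(t(\xi)/k_\circ-1\big).$$

Then $\hat t\ge k_\circ$ and $\xi^l\hat t^{(l)}(\xi)=O(\hat t)$ for $l=1,2$. Moreover $\hat t(\xi_k)=k$ for $k\ge k_*:=2k_\circ$.

**LEMMA 5.3.** *If $k_\circ$ exceeds an absolute constant, there is a $C^\infty$ function $\psi(\xi,v)$ on $(0,\infty)\times\mathbb R^4$ with the following properties.*

*(i) On the cone $\|v\|\le2\xi$,*
$$\psi=O(\hat t\xi^2),\qquad\nabla\psi=O(\hat t\xi),\qquad\nabla^2\psi=O(\hat t),\qquad\nabla^2_{vv}\psi\succeq\frac{\hat t}5I .$$

*(ii) $\nabla_v\psi(\xi_k,v^k)=v^k-Y^k$ for $k\ge k_*$.*

*(iii) The numbers $\pi_k=\partial_\xi\psi(\xi_k,v^k)$ satisfy $\pi_{k+1}-\pi_k=O(\xi_k)$ for $k\ge k_*$.*

*Proof.* Write $-Y_j^k/v_j^k=P_{j,k}+iN_{j,k}$ with $P,N$ real. By (11),

$$P_{j,k}\in k/\Omega_{j,k}^2+\Sigma^{1/2},\qquad N_{j,k}\in\Sigma^{1/2}.$$

Also $N_{j,k}|v_j^k|^2=T_{j,k}$.

Define complex sequences $\Gamma_1,\Gamma_2$ as follows. Both vanish outside the windows. Inside a window, $\Gamma_{\mathrm s}=0$ and, omitting the index $k$,

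$$\Gamma_{\mathrm f}=-\frac{\xi\,T_{\mathrm f}}{\bar v_{\mathrm f}v_{\mathrm s}^2}=-\Big[N_{\mathrm f}\,\frac{v_{\mathrm f}}{Y_{\mathrm f}}\Big(\frac{Y_{\mathrm s}}{v_{\mathrm s}}\Big)^2\Big]\cdot\frac{\xi\,Y_{\mathrm f}}{Y_{\mathrm s}^2}.$$

The bracket is in $\Sigma^{3/2}$. The last factor has constant argument on the window, because $\omega_{\mathrm f}=2\omega_{\mathrm s}$. Its modulus $\xi R_{\mathrm f}/R_{\mathrm s}^2$ is of order $1/k$, and the logarithm of this modulus has first and second differences $O(k^{-1})$ and $O(k^{-2})$. Since $T_{\mathrm f}$ vanishes near both ends of the window, we conclude that for all $k$,

$$\Delta^l\Gamma_{j,k}=O(k^{1/2-l}),\qquad l=0,1,2 .$$

Interpolate any sequence $c_k$ by

$$c(t)=c_k+(t-k)\Delta c_k+\vartheta(t-k)(t-k-1)\Delta^2c_k,\qquad k\le t\le k+1 .$$

On both sides of an integer $k$, and near it, this equals $c_k+(t-k)\Delta c_k$. So the interpolant is $C^\infty$. In this way we obtain functions satisfying, for $l=0,1,2$,

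$$P_j^{(l)}(t)=O(t^{1-l}),\qquad\Gamma_j^{(l)}(t)=O(t^{1/2-l}),\qquad P_j(t)\ge t/4-O(\sqrt t).$$

With $\hat t=\hat t(\xi)$, set

$$\psi(\xi,v)=\frac12\sum_{j=1}^2\big(1+P_j(\hat t)\big)|v_j|^2+\frac1\xi\operatorname{Im}\big[\Gamma_1(\hat t)\,\bar v_1v_2^2+\Gamma_2(\hat t)\,\bar v_2v_1^2\big].$$

(i) The upper bounds follow from the chain rule. On the cone, the cubic term has Hessian $O(\hat t^{1/2})$. This gives the lower bound when $k_\circ$ is large.

(ii) The gradient of a real function of $v_j$, written as a complex number, is $2\partial/\partial\bar v_j$. For $k$ in a window, the cubic term therefore has at $(\xi_k,v^k)$ the partial gradients

$$-\frac i\xi\Gamma_{\mathrm f}v_{\mathrm s}^2=\frac{iT_{\mathrm f}}{\bar v_{\mathrm f}}=iN_{\mathrm f}v_{\mathrm f},\qquad\frac{2i}\xi\bar\Gamma_{\mathrm f}v_{\mathrm f}\bar v_{\mathrm s}=-\frac{2iT_{\mathrm f}}{\bar v_{\mathrm s}}=iN_{\mathrm s}v_{\mathrm s}.$$

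The last equality uses $2T_{\mathrm f}+T_{\mathrm s}=0$. Outside the windows, $\Gamma_j$ and $N_j$ vanish. In all cases,

$$\nabla_{v_j}\psi=v_j+(P_j+iN_j)v_j=v_j-Y_j .$$

(iii) Put $\tilde v_j=e^{-i\omega_{j,k+1}}v_j^{k+1}$. Either both functions $\Gamma_j$ vanish near $t=k+1$, or $k+1$ lies in a window. In the second case only $\Gamma_{\mathrm f}$ is present there, and $\omega_{\mathrm f,k+1}=2\omega_{\mathrm s,k+1}$. In both cases $\psi(\xi,\tilde v)=\psi(\xi,v^{k+1})$ for $\xi$ near $\xi_{k+1}$. Hence $\pi_{k+1}=\partial_\xi\psi(\xi_{k+1},\tilde v)$.

By Lemma 5.2(i) and (11), $\tilde v_j/v_j^k=1+O(1/k)$. The points $(\xi_{k+1},\tilde v)$ and $(\xi_k,v^k)$ are thus at distance $O(\xi_k/k)$. On the segment joining them $\nabla^2\psi=O(k)$, and (iii) follows. □

We now fix an absolute $k_\circ\ge100$ for which all of the above holds, and prove the main result.

**THEOREM 5.4.** *There is an absolute constant $\kappa_0$ such that the following holds for every $\kappa\ge\kappa_0$ and every profile $\epsilon$.*

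*There are a closed strongly convex function $h_0$, of class $C^\infty$ on $\mathbf C=\mathbb R^5_{++}$ and with $(D_{h_0},D_{h_0})\in\mathcal F(\mathbf C)$, and a starting point, such that the exact (PMAPD) with parameters (6), applied to (QP), satisfies*

$$\|y^k-y^*\|\asymp\epsilon(k),\qquad\|x^k-x^*\|\asymp\frac{\epsilon(k)}{\sqrt k}\qquad(k\ge1),$$

*with absolute constants. If $\sum_k\epsilon(k)^2/k<\infty$, then $h_0$ is finite and continuous on $\mathbb R^5_+$, and $(D_{h_0},D_{h_0})$ is admissible.*

*Proof.* We build $h=h_0+\frac92\|x\|^2$ in the form $h=\phi(\xi)+\psi(\xi,v)+\Xi(x)$.

**The function $\phi$.** We require

$$\int_{\xi_{k+1}}^{\xi_k}\phi''(\xi)\,d\xi=\kappa\xi_{k+1}+\pi_{k+1}-\pi_k\qquad(k\ge k_*).\tag{13}$$

For $\kappa$ large, Lemma 5.3(iii) shows that the right side is $\asymp\kappa\xi_k$. Also $\int_{\xi_{k+1}}^{\xi_k}\hat t\,d\xi\asymp\xi_k$. Hence, for a small absolute $c_0>0$, we can satisfy (13) by taking $\phi''$ equal to $c_0\kappa\hat t$ plus one smooth nonnegative bump supported in each interval $(\xi_{k+1},\xi_k)$. Normalize $\phi$ by $\phi(\xi_{k_*})=\phi'(\xi_{k_*})=0$. Then $\phi\in C^\infty(0,\infty)$.

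For $l\le k$ we have $\xi_k\le\xi_l\le(k/l)^{3/4}\xi_k$. Summing (13) thus gives $-\phi'(\xi_k)\asymp\kappa k\xi_k$ for $k\ge2k_*$. By monotonicity of $\phi'$,

$$-\phi'(\xi)\asymp\kappa\,\xi\,\hat t(\xi)\to+\infty\qquad(\xi\downarrow0).\tag{14}$$

By Lemma 5.3(i), the second derivative of $\phi+\psi$ on $\mathbf C$ in a direction $(\dot\xi,\dot v)$ is at least

$$\hat t\Big[c_0\kappa\dot\xi^2+\tfrac15\|\dot v\|^2-O\big(\dot\xi^2+|\dot\xi|\|\dot v\|\big)\Big]\ge\frac{\hat t}{10}\big(\dot\xi^2+\|\dot v\|^2\big),$$

provided $\kappa$ is large. Hence $\nabla^2(\phi+\psi)\succeq10I$.

**The function $\Xi$.** Let $\chi$ be convex and continuous on $[0,\infty)$, smooth on $(0,\infty)$ and zero on $[1/3,\infty)$, with $\chi''(r)=1/r$ near $0$. Put

$$\Xi(x)=\xi\sum_{l=1}^5\chi(x_l/\xi).$$

This is a sum of perspectives of a convex function, so it is convex. It vanishes near every $x^k$. Moreover,

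$$\partial_l\Xi(x)=\chi'(x_l/\xi)+\frac1{\sqrt5}\sum_{j=1}^5\tilde\chi(x_j/\xi),\qquad\tilde\chi(r)=\chi(r)-r\chi'(r).\tag{15}$$

Here $\tilde\chi$ extends to a bounded continuous function on $[0,\infty)$. Also $\chi'\le0$, and $\chi'(r)=\log r+\text{const}$ near $0$.

**The pair belongs to $\mathcal F(\mathbf C)$.** Let $h_0$ be the closure of the function equal to $h-\frac92\|x\|^2$ on $\mathbf C$ and to $+\infty$ elsewhere. It is $1$-strongly convex. As $x\in\mathbf C$ tends to $\bar x\in\bar{\mathbf C}$,

$$\partial_lh_0(x)\text{ has a finite limit if }\bar x_l>0,\qquad\partial_lh_0(x)\to-\infty\text{ if }\bar x_l=0 .\tag{16}$$

For $\bar x\ne0$ this follows from (15), since $\phi+\psi$ is smooth near $\bar x$. For $\bar x=0$ we have $\partial_lh_0\le\phi'/\sqrt5+O(\xi\hat t+1)$, and (14) applies when $\kappa$ is large.

Thus $h_0$ has no subgradients on the boundary. So $D_{h_0}$ is a proximal distance, and the pair lies in $\mathcal F(\mathbf C)$ with $\gamma=1$.

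**The orbit is generated by the algorithm.** Put $z^k=0$. Step 1 gives $p^{k+1}=y^k+v^k$, and Step 3 holds by the definition of $v^{k+1}$. The $z$-inclusion of Step 2 holds because $\partial g(0)=\mathbb R^4$. The $x$-inclusion reads

$$\nabla h(x^{k+1})-\nabla h(x^k)=-\kappa\xi_{k+1}\mathbf e-A^Tp^{k+1}.$$

Its $\xi$-component is (13). By Lemma 5.3(ii), its $v$-component is

$$v^{k+1}-v^k-y^{k+1}=-y^k-v^k ,$$

which is again the definition of $v^{k+1}$.

The algorithm started at $(x^{k_*},0,y^{k_*})$ therefore has $(x^{k+k_*},0,y^{k+k_*})$ as its $k$-th iterate. Since $k_*$ is absolute, $\epsilon(k+k_*)\asymp\epsilon(k)$ for $k\ge1$. The stated rates follow from (12) and the definition of $x^k$.

**Admissibility.** Suppose that $\sum\epsilon(k)^2/k<\infty$. A profile varies by a bounded factor on each dyadic interval, so $\epsilon(t)\to0$. Consequently $\xi^2\hat t(\xi)\to0$ as $\xi\downarrow0$. By (14),

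$$\int_0^{\xi_{2k_*}}|\phi'|\asymp\kappa\sum_{k\ge2k_*}\xi_k^2<\infty .$$

Together with $\psi=O(\hat t\xi^2)$ and $\Xi=O(\xi)$, this shows that $h_0$ is finite and continuous at $0$. Continuity at the other points of $\mathbb R^5_+$ is clear.

Furthermore, $x_l\partial_lh_0(x)\to0$ whenever $x\to\bar x$ with $\bar x_l=0$. For $\bar x\ne0$ this follows from (15). For $\bar x=0$ it follows from the bound $x_l\partial_lh_0(x)=O(\kappa\xi^2\hat t+\xi)$.

Now let $c\in\mathbb R^5_+$ and let $x\to\bar x$ in

$$D_{h_0}(c,x)=h_0(c)-h_0(x)+\sum_l(x_l-c_l)\partial_lh_0(x).$$

By (16), a term with $\bar x_l>0$ has a finite limit. A term with $\bar x_l=0$ tends to $0$ if $c_l=0$, and to $+\infty$ if $c_l>0$. Hence the limit in Definition 2(c) exists, and it equals $0$ when $c=\bar x$. The remaining parts of (a) and (b) follow from the finiteness of $h_0$ and from $D_{h_0}(c,x)\ge\frac12\|c-x\|^2$. □

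Combining the two theorems identifies the possible lower bounds. By a *run* we mean a sequence generated by (PMAPD) under the hypotheses of Theorem 3.1, $(\mathcal T_1)$ and $(\mathcal P)$.

**COROLLARY 5.5.** *Let $\{\varepsilon_k\}_{k\ge1}$ be a positive nonincreasing sequence.*

*(i) Some run has $\|y^k-y^*\|\ge\varepsilon_k$ for all $k\ge1$ if and only if $\sum\varepsilon_k^2/k<\infty$.*

*(ii) Some run has $\|x^k-x^*\|\ge\varepsilon_k$ for all $k\ge1$ if and only if $\sum\varepsilon_k^2<\infty$.*

*(iii) Some run has $\|y^k-y^*\|\ge\varepsilon_k$ for infinitely many $k$ if and only if $\varepsilon_k\to0$.*

*In each case the run can be taken to be exact, on the fixed problem (QP) with $\kappa=\kappa_0$, and with parameters (6).*

*Proof.* Necessity follows from Theorem 4.3 in (i) and (ii), and from Theorem 3.1 in (iii).

For sufficiency, let $\{\alpha_j\}_{j\ge0}$ be a nonzero summable sequence of nonnegative numbers, and put

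$$\epsilon(t)^2=\Lambda'\sum_{j\ge0}\alpha_j\operatorname{sech}\Big(\frac12\log\frac t{2^j}\Big).$$

The function $\varphi(s)=\operatorname{sech}(s/2)$ is integrable and has bounded derivatives of every order. It satisfies $|\varphi'|\le\varphi/2$ and $|\varphi''|\le\varphi/4$. Hence $\epsilon$ is a profile with $\sum\epsilon(k)^2/k<\infty$. Also $\epsilon(k)^2\ge\Lambda'\alpha_j/2$ for $2^j\le k<2^{j+1}$.

For a large absolute $\Lambda'$, Lemma 5.1 and Theorem 5.4 give a run with

$$\|y^k-y^*\|^2\ge\alpha_j,\qquad\|x^k-x^*\|^2\ge\alpha_j/k\qquad(2^j\le k<2^{j+1}).$$

For (i) take $\alpha_j=\varepsilon_{2^j}^2$, and for (ii) take $\alpha_j=2^{j+1}\varepsilon_{2^j}^2$. Both are summable by Cauchy's condensation test. For (iii) take $\alpha_j=\varepsilon_{2^j}^2$ on an infinite set of indices $j$ sparse enough to make the sum finite, and $\alpha_j=0$ elsewhere. □

**Remark 3.** Part (i) applies to $\varepsilon_k=(\log(k+1))^{-1/2-\delta}$ for every $\delta>0$. The exponent $1/2$ in Theorem 4.3(ii) therefore cannot be increased.

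**Remark 4.** With the profile $\epsilon(t)=t^{1/4}$, Theorem 5.4 gives $x^k\to x^*$ and $\|y^k\|\to\infty$. Thus admissibility in Theorem 3.1 cannot be weakened to membership in $\mathcal F(\mathbf C)$, even under $(\mathcal T_1)$.

## 6. Some discussions

(1) The example has every property of the problem and of the errors that Theorems 4.5 and 4.7 of [14] require. It satisfies $(\mathcal T_1)$ globally, and it satisfies the relative error criterion $(\mathcal T_2)$ because the steps are exact. Only the conditions on the distance fail.

One of these conditions, $(\mathcal T_3)$, asks that $\nabla_1d_0(\cdot,x')$ be Lipschitz near each point of $\bar{\mathbf C}$. Our kernel has this property at every interior point. No proximal distance has it at a boundary point, since a bounded gradient would produce a subgradient there, contrary to Definition 1. Corollary 5.5 shows that some restriction on the distances beyond admissibility is needed to obtain even a power rate.

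(2) The slow convergence does not come from the predictor step. Put $\tilde h=h-\frac12\|Ax\|^2$. The $x$-equation in the proof of Theorem 5.4 becomes

$$\nabla\tilde h(x^{k+1})-\nabla\tilde h(x^k)=-\nabla f(x^{k+1})-A^Ty^{k+1},\qquad y^{k+1}=y^k+Ax^{k+1}.$$

This is the Bregman proximal method of multipliers with unit step, that is, the Bregman proximal point algorithm for the saddle operator of (QP). Our lower bounds therefore hold for that method too. Reformulations of this kind are known for the Euclidean Chen–Teboulle method [3, 8].

(3) The lower bounds concern the class of admissible distances as a whole. The kernel is not a sum of functions of one variable, and it depends on the prescribed rate. The starting point is chosen together with it. The solution of (QP) is a vertex at which strict complementarity fails. We make no claim that a standard distance, such as the Kullback–Leibler one, is this slow.

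## Conclusions and future research

For locally smooth plus polyhedral problems satisfying Rockafellar's condition, we have characterized the nonincreasing sequences that can bound the errors of (PMAPD) from below when all admissible distances are allowed. The criterion is $\sum\varepsilon_k^2<\infty$ for the primal variables and $\sum\varepsilon_k^2/k<\infty$ for the multipliers. The linear rate of [14] thus becomes logarithmic on the full class of distances covered by [13].

Two questions remain open. For general convex problems under $(\mathcal T_1)$ and $(\mathcal B)$, our results place the worst-case exponent of $1/\log N$ for the best iterate between $1/4$ and $1/2$, and do not determine it. We also do not know whether separable kernels, or a single coupling constraint, always give a power rate.
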